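\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hh}{\widehat h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large The Minimax Regret Against the Group-Linear Oracle\\ in the Unbalanced Normal One-Way Layout
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In an unbalanced one-way layout the cell means often depend on the cell counts. Weinstein, Ma, Brown and Zhang proposed to compete with the best linear rule given the variance of each cell average, and showed that a group-linear estimator does so under continuity conditions. We determine how closely this oracle can be approached without such conditions. The setting has $n$ i.i.d.\ cells, square-integrable means, normal errors of known variance $\sigma^2$, and average squared error loss. When the dependence between means and counts is arbitrary, the minimax regret is $(3+o(1))\sigma^2(\log n)/n$, and grouping equal counts attains it. When the counts are Poisson, with rates that depend on the means in an arbitrary way, it falls to $(3+o(1))\sigma^2(\log\log n)/n$. No group-linear estimator achieves this: however its intervals of variances are chosen, its worst-case regret remains at least of order $(\log n)/n$. For bounded means we also replace the linear oracle by the Bayes rule. The minimax regret then has exact order $n^{-2/3}$ for arbitrary counts, and is $O((\log n)^6/n)$ for Poisson counts.
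\end{abstract}

\section{Introduction}

Let cell $i$ of a one-way layout hold $N_i$ independent normal measurements with mean $\theta_i$ and known variance $\sigma^2$. The cell averages then satisfy
\begin{equation}\label{model}
X_i\mid(\theta_i,N_i)\sim N(\theta_i,V_i),\qquad V_i=\sigma^2/N_i,
\end{equation}
independently for $1\le i\le n$, and the means are to be estimated under the loss
\begin{equation}\label{loss}
n^{-1}\sum_{i:\,N_i\ge1}(\hth_i-\theta_i)^2 .
\end{equation}
An empty cell gives no measurement and incurs no loss. The counts are often informative about the means. In the baseball data of Brown (2008), for example, better batters bat more often.

Most empirical Bayes methods for \eqref{model} are derived from a prior that does not depend on $V_i$. Weinstein, Ma, Brown and Zhang (2018), henceforth WMBZ, instead regard the pairs $(X_i,V_i)$ as the data. Their benchmark is the best rule $X_i-b(V_i)\{X_i-a(V_i)\}$. Their group-linear estimator sorts the $V_i$ into intervals and applies a James--Stein rule in each. Its risk never exceeds that of $X$, and it approaches the benchmark when the optimal $a$ and $b$ are uniformly continuous. When $\theta_i$ is a Lipschitz function of a bounded $V_i$, the rate is $n^{-2/3}$. WMBZ ask how small the oracle risk may be if it is to be attained up to a factor $1+o(1)$.

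Later work on optimal rates also restricts the dependence. Ignatiadis and Wager (2019) obtain minimax rates for normal priors whose mean is a linear or Lipschitz function of a covariate. Chen (2026) obtains them, up to logarithms, for a location--scale prior whose first two moments are smooth in the standard error. When means and variances are independent and the prior has light tails, nonparametric maximum likelihood approaches the Bayes rule at the rate $1/n$ up to logarithms (Jiang and Zhang, 2009; Soloff, Guntuboyina and Sen, 2025). Some logarithms are unavoidable there (Polyanskiy and Wu, 2021).

The layout \eqref{model} is the leading example of WMBZ, and we show that in it no smoothness is needed. What matters is how the counts arise. They may be arbitrary, or they may be Poisson with unknown rates, as when individuals fall into cells by chance. In both cases we put no condition on how the means are related to the counts or to the rates. The minimax regrets are as follows.
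\begin{center}
\begin{tabular}{lcc}
\hline\hline
Benchmark & Arbitrary counts & Poisson counts\\ \hline
Linear oracle & $(3+o(1))\,\sigma^2(\log n)/n$ & $(3+o(1))\,\sigma^2(\log\log n)/n$\\
Bayes rule, bounded means & $\asymp n^{-2/3}$ & $O((\log n)^6/n)$\\ \hline
\end{tabular}
\end{center}
The main result is the upper right entry. Poisson noise in the counts forces the oracle to be regular, and the regularity becomes usable at counts of size $(\log n)^{1+o(1)}$. Each smaller count costs as much as a separate estimation problem. All larger counts together cost $O(1/n)$.

Several ideas have precedents elsewhere. Greenshtein and Ritov (2022) use Poisson stratum sizes, with an arbitrary joint mixing law, to estimate a population average. In the estimation of discrete distributions, Orlitsky and Suresh (2015) compete with an oracle that treats symbols with equal counts alike, and Han, Niles-Weed, Shen and Wu (2025) improve on count-by-count estimators by fitting a Poisson mixture. A threshold at counts near $\log n$ is familiar from polynomial approximation in entropy estimation (Wu and Yang, 2016). We know of no earlier determination of the regrets in the table.

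Section~\ref{sec:problem} defines the regret. Sections~\ref{sec:arb} and~\ref{sec:poi} treat the linear oracle for arbitrary and for Poisson counts, and Section~\ref{sec:bayes} treats the Bayes rule. All proofs are collected in the appendix.

\section{A Regret Problem for the Unbalanced Layout}\label{sec:problem}

By rescaling we take $\sigma=1$. A \emph{population} $P$ is a law of $(\theta,N)$ on $\R\times\{0,1,2,\dots\}$ with $\E\theta^2<\infty$; no bound on this moment is imposed. The pairs $(\theta_i,N_i)$ are i.i.d.\ from $P$. An estimator may use all the $(X_i,N_i)$, and $R_n(\hth,P)$ is the expectation of \eqref{loss}.

Let $\cA$ be the class of all populations. Let $\cP\subset\cA$ consist of those for which
\[
N\mid(\theta,\lambda)\sim\text{Poisson}(\lambda)
\]
for some joint law of $(\theta,\lambda)$ on $\R\times[0,\infty)$. We write $\Poi(k;\lambda)=e^{-\lambda}\lambda^k/k!$.

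For $k\ge1$ put
\[
p_k=P(N=k),\quad a_k=\E(\theta\mid N=k),\quad \tau_k^2=\Var(\theta\mid N=k),\quad b_k=\frac1{1+k\tau_k^2}.
\]
Given $N=k$, the rule $X-\beta(X-\alpha)$ has risk
\begin{equation}\label{excess}
(1-b_k)/k+(\beta-b_k)^2(\tau_k^2+1/k)+\beta^2(\alpha-a_k)^2 .
\end{equation}
The oracle of WMBZ therefore uses $(a_k,b_k)$ and has risk $r(P)=\sum_{k\ge1}p_k(1-b_k)/k$. The minimax regret over a class $\mathcal C$ is
\[
\Delta_n(\mathcal C)=\inf_{\hth}\sup_{P\in\mathcal C}\{R_n(\hth,P)-r(P)\}.
\]
Throughout, $L=\log n$ and $H_K=\sum_{k\le K}1/k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Arbitrary Cell Counts}\label{sec:arb}

The lower bounds on $\Delta_n$ rest on the following lemma. It shows that a count $k$ costs nearly $3/(nk)$ whenever its two oracle parameters can be moved independently of the others by somewhat more than their standard errors.

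\begin{lemma}\label{lem:vt}
For every $\kappa>0$ there are $\rho_0\in(0,1/2)$ and $C_0$ with the following property. Let $B_1,\dots,B_K$ be closed squares of side $\rho$ in $[1-\rho_0,1)\times[-\rho_0,\rho_0]$, with sides parallel to the axes. Fix a law of $N$ such that $(n-1)p_k\rho^2\ge C_0$ for $1\le k\le K$. For $\vartheta=(\beta_k,\gamma_k)_{k\le K}\in\prod_kB_k$, define $P_\vartheta$ by
\[
\sqrt k\,\theta\mid(N=k)\sim N(\gamma_k/\beta_k,\;1/\beta_k-1),\qquad 1\le k\le K,
\]
with a fixed normal law of $\theta$ at all other counts. Then every estimator satisfies
\[
\sup_\vartheta\{R_n(\hth,P_\vartheta)-r(P_\vartheta)\}\ge(3-\kappa)H_K/n .
\]
\end{lemma}

Let $m_k$ be the number of cells with count $k$. Let $\overline X_k$ and $S_k$ be the average and the centered sum of squares of their $X_i$. The estimator of WMBZ with one bin for each count is
\begin{equation}\label{GL}
\hth_i^{GL}=X_i-\min\Big(1,\frac{m_k-3}{kS_k}\Big)(X_i-\overline X_k)\qquad\text{if }N_i=k\text{ and }m_k\ge4,
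\end{equation}
and $\hth_i^{GL}=X_i$ otherwise.

\begin{theorem}\label{thm:arb}
The following hold.
\begin{enumerate}
\item For all $n$ and all $P\in\cA$, $R_n(\hth^{GL},P)\le r(P)+3H_n/n$. Moreover,
\[
\Delta_n(\cA)=(3+o(1))\frac{\log n}{n}.
\]
\item Let $0<\eta_n\le1/2$. There are estimators with $R_n(\hth,P)\le(1+o(1))r(P)$ uniformly over $\{P\in\cA:r(P)\ge\eta_n\}$ if and only if $n\eta_n/\log n\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\it Remarks:}
\begin{enumerate}
\item The upper bound is the classical James--Stein oracle inequality summed over the counts. In the constant $3$, one unit pays for the location and two pay for the shrinkage factor.
\item The second part answers the ratio-optimality question of WMBZ for the one-way layout, with no side condition on the population. The estimator \eqref{GL} achieves the threshold, and its risk is at most that of $X$ for all fixed means and counts, as they require.
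\end{enumerate}

\section{Poisson Cell Counts}\label{sec:poi}

With Poisson counts, cells whose counts differ by one have nearly the same distribution of rates. It is natural to merge such cells into one bin. This cannot improve the order of the worst-case regret.

\begin{proposition}\label{prop:bins}
There are $c>0$ and populations $P_n\in\cP$ such that, for all large $n$, every group-linear estimator satisfies $R_n(\hth,P_n)-r(P_n)\ge c(\log n)/n$. Here a group-linear estimator is one that chooses disjoint intervals of variances, shrinks the $X_i$ in each interval toward their average by a common factor, and leaves the other $X_i$ unchanged. The intervals and the factors may depend on all the data.
\end{proposition}

A different kind of pooling does better. The quantities $k!\,p_k\E(\theta^j\mid N=k)=\E(\theta^je^{-\lambda}\lambda^k)$, $j=0,1,2$, determine the oracle, and they are analytic in $k$. We will see that about $L$ parameters, up to a factor $\log k$, describe the oracle on a window of $\sqrt{kL}$ consecutive counts near $k$. This is a saving once $k$ is somewhat larger than $L$.

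\begin{definition}[Pooled Linear Estimator]\label{def}
Let $n$ be large and $K_*=\lceil L(\log L)^8\rceil$. Starting from $k_0=K_*$, and for as long as $k_0\le n$, lay down consecutive windows
\[
W=\{k_0,\dots,k_0+w-1\},\qquad w=\lfloor\sqrt{k_0L}\rfloor\le k_0 .
\]
The estimator $\hth^{PL}$ equals \eqref{GL} at counts below $K_*$ and equals $X_i$ at counts beyond the last window. In a window $W$ it is computed as follows.
\begin{enumerate}
\item Cut each integer interval $I=[k_1,k_2]\subset W$ into $O(\log w)$ pieces. Each endpoint is a piece. Two other integers share a piece if they have the same nearer endpoint (the left one in a tie) and their distances from it lie in the same interval $[2^j,2^{j+1})$.
\item Let $\cH$ consist of the zero rule and all rules $h=(h_k)_{k\in W}$ that vanish outside some $I$ and, for $k\in I$, have the form $h_k(x)=\beta_k(x-\alpha_k)$ with
\begin{equation}\label{rule}
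\alpha_k=a+\frac{Q_1(k)}{Q_0(k)},\qquad
\beta_k=\frac{Q_0(k)^2}{Q_0(k)^2+k\{Q_0(k)Q_2(k)-Q_1(k)^2\}} .
\end{equation}
Here $a$ is rational, and on each piece $Q_0,Q_1,Q_2$ are polynomials of degree at most $\lceil100L\rceil$ with rational coefficients. We require $Q_0>0$ and $Q_0Q_2\ge Q_1^2$ on $I$, so that all slopes lie in $[0,1]$.
\item For an affine rule $h$ with slopes $\beta_k$, put
\[
U(h)=\sum_{i:\,N_i\in W}\{h_{N_i}(X_i)^2-2\beta_{N_i}/N_i\}.
\]
Choose $h'\in\cH$ that minimizes $U$ to within $1/k_0$. Then choose $h''\in\cH$ that minimizes, to within $1/k_0$, the least value of $U$ on the segment $[h',h'']$. Let $\hh$ minimize $U$ on that segment, and set $\hth_i^{PL}=X_i-\hh_{N_i}(X_i)$.
\end{enumerate}
\end{definition}

The class $\cH$ is countable and $U$ is bounded below on it, so these choices can be made measurably. Up to an additive constant, $U$ is Stein's unbiased risk estimate. The last step is the star algorithm of Audibert (2007).

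\begin{theorem}\label{thm:poi}
For all large $n$,
\[
\sup_{P\in\cP}\{R_n(\hth^{PL},P)-r(P)\}\le\frac{3\log\log n+24\log\log\log n+C}{n}.
\]
Moreover,
\[
\Delta_n(\cP)=(3+o(1))\frac{\log\log n}{n},
\]
and the same is true if $\cP$ is restricted to populations with $|\theta|\le1$.
\end{theorem}

\noindent{\it Remarks:}
\begin{enumerate}
\item The upper bound is uniform over all scales of $\theta$ and $\lambda$. A rare, very large mean can make $b_k$ drop to nearly zero within a few counts. The free interval $I$ and its dyadic pieces allow for this.
\item Discretizing the parameters of $\cH$ to accuracy $n^{-C}$ would cost $\log n$ per parameter and would spoil the constant $3$. The proof counts directions instead, at a cost per parameter that is a power of $\log w$.
\item The estimator $\hth^{PL}$ is built to prove the theorem. We do not claim that it is practical to compute, or that it dominates $X$ for fixed means.
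\end{enumerate}

\section{Competing with the Bayes Rule}\label{sec:bayes}

The strongest benchmark for a population is the posterior mean $\E(\theta\mid X,N)$. Denote its risk by $r^B(P)$. For $M>0$ let $\Delta_n^B(\mathcal C,M)$ be the minimax value of $R_n(\hth,P)-r^B(P)$ over the populations in $\mathcal C$ with $|\theta|\le M$.

\begin{theorem}\label{thm:bayes}
For each $M>0$ there are $c,C>0$ such that, for all large $n$,
\[
c\,n^{-2/3}\le\Delta_n^B(\cA,M)\le C\,n^{-2/3},\qquad \Delta_n^B(\cP,M)\le C\,\frac{(\log n)^6}{n}.
\]
\end{theorem}

Thus, for bounded means in the one-way layout, the rate $n^{-2/3}$ of WMBZ holds against the Bayes rule and with no smoothness condition. The exponent has a different origin here. At count $k$ one can distinguish about $\sqrt k$ locations of $\theta$. The counts up to $K$ therefore carry about $K^{3/2}$ unknowns, which matches $n$ when $K=n^{2/3}$, and a cell of that size has variance $n^{-2/3}$.

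\section{Conclusion and Open Questions}

When variances come from cell counts, the oracle of WMBZ can be approached at a nearly parametric rate without continuity. Their estimator with the finest bins has asymptotically minimax regret, including the constant, for arbitrary counts. For Poisson counts no choice of bins has even the right order. Three questions remain open here.
\begin{enumerate}
\item We have not found the power of the logarithm in $\Delta_n^B(\cP,M)$.
\item It would be useful to attain Theorem~\ref{thm:poi} with a computable estimator, for instance one based on a fitted law of $(\theta,\lambda)$.
\item The loss \eqref{loss} weights all cells equally, so large cells contribute little. Losses that weight cells by their size need a separate analysis.
\end{enumerate}

\section*{Appendix: Proofs}

Besides the risk formula for the James--Stein estimator and standard maximal inequalities, we use three known results.
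\begin{itemize}
\item[(A)] \emph{The van Trees inequality} (Gill and Levit, 1995). Take a regular model with information matrix $I(\vartheta)$, and a smooth prior density that vanishes on the boundary of a rectangle and has information matrix $I_0$. For a linear function $\psi$, a statistic $T$ and a vector $e\neq0$,
$\E(T-\psi(\vartheta))^2\ge(e^\top\nabla\psi)^2/e^\top(\E I(\vartheta)+I_0)e$.
\item[(B)] \emph{Sign patterns} (Warren, 1968; Pollack and Roy, 1993). A list of $s$ real polynomials of degree at most $d$ in $q$ variables takes at most $(Cds)^q$ sign patterns in $\{-,0,+\}^s$.
\item[(C)] \emph{Estimation in Hellinger distance} (Le Cam, 1973; Birg\'e, 1983). Suppose a set of laws is covered by $e^D$ Hellinger balls of radius $\epsilon$. Then there is an estimator, based on $n$ i.i.d.\ observations and with values in the set, whose mean squared Hellinger error is at most $C\{\epsilon^2+(D+1)/n\}$ on the set.
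\end{itemize}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vt}}]
All conditional priors are normal, so $r(P_\vartheta)$ is the Bayes risk. The regret is therefore the mean squared distance from the posterior mean. Given $N=k\le K$, the variable $Z=\sqrt kX$ has density $f_k(z)\propto\exp(\gamma_kz-\beta_kz^2/2)$, and $\E(\sqrt k\theta\mid Z=z)=z+\gamma_k-\beta_kz$. Hence the regret is at least
\begin{equation}\label{vt}
\frac1n\sum_{i=1}^n\sum_{k=1}^K\frac{p_k}k\int\E_\vartheta(T_{ikz}-\gamma_k+\beta_kz)^2f_k(z)\,dz,
\end{equation}
where $T_{ikz}$ is a function of the $n-1$ cells other than $i$.

Let $\phi$ be the standard normal density, and fix $z_0$ with $\int_{-z_0}^{z_0}(1+2z^2)\phi(z)\,dz>3-\kappa/2$. As $\rho_0\to0$, $f_k/\phi\to1$ uniformly on $[-z_0,z_0]$. The information about $(\beta_k,\gamma_k)$ in one cell is $p_k$ times the covariance matrix of $(-Z^2/2,Z)$, which tends uniformly to $\operatorname{diag}(1/2,1)$.

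Give the coordinates of $\vartheta$ independent squared-cosine priors, each with information $4\pi^2/\rho^2$. Apply (A) with $e=(-2z,1)$, for which $|e|^2\le2(1+2z^2)$. The prior average of the expectation in \eqref{vt} is at least
\[
\frac{1+2z^2}{(n-1)p_k\{1+o(1)+8\pi^2/C_0\}},
\]
where $o(1)$ refers to $\rho_0\to0$. Integrate over $|z|\le z_0$, and take $\rho_0$ small and $C_0$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:arb}}]
Consider the $m\ge4$ cells with count $k$, and let $\Lambda=k\sum(\theta_i-\bar\theta)^2$ over these cells. Given the means, $kS_k$ is noncentral $\chi^2_{m-1}$ with noncentrality $\Lambda$. Its Poisson mixture representation and Jensen's inequality give $\E\{1/(kS_k)\}\ge1/(m-3+\Lambda)$. Taking the positive part improves the James--Stein estimator, so the total risk in the group is at most
\[
\frac1k\Big\{m-\frac{(m-3)^2}{m-3+\Lambda}\Big\}=\frac1k\Big\{3+\frac{(m-3)\Lambda}{m-3+\Lambda}\Big\}.
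\]
Given the counts, $\E\Lambda\le mk\tau_k^2$. The function $xy/(x+y)$ is increasing and concave in each argument, so the expected bound is at most $\{3+m(1-b_k)\}/k$. This also bounds the risk $m/k$ when $1\le m\le3$. At most $n$ counts occur, so the terms $3/k$ sum to at most $3H_n$. This proves the upper bound, and with it sufficiency in the second part.

For the lower bound, apply Lemma~\ref{lem:vt} with $B_k=[1-\rho_0,1-\rho_0/2]\times[0,\rho_0/2]$ and with $N$ uniform on $\{1,\dots,K\}$. Take $K=\lfloor n/m\rfloor$ for a large constant $m$. Since $H_K\sim\log n$ and $\kappa$ is arbitrary, the first part follows.

In this family $b_k=\beta_k$, so $\rho_0H_K/(2K)\le r(P_\vartheta)\le\rho_0H_K/K$. Take $\kappa=1$, and suppose that $n\eta_n/\log n$ is bounded along a subsequence. If $m$ is large enough, then $r(P_\vartheta)\ge\eta_n$ for all $\vartheta$ and all large $n$ in the subsequence. Yet $\sup_\vartheta R_n/r\ge1+2K/(\rho_0n)$, which tends to $1+2/(\rho_0m)$. This proves necessity.
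\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bins}}]
Put $K=\lfloor n^{1/20}\rfloor$ and $s=n^{-1/3}$. Let $\lambda$ be exponential with mean $K$, and let $\theta=se^{-\lambda/K}$. Then
\[
p_k=\frac{K^k}{(K+1)^{k+1}},\qquad a_k=s\Big(\frac{K+1}{K+2}\Big)^{k+1}.
\]
In particular $p_k\ge c/K$ for $k\le K+1$, and $a_k-a_{k+1}\ge s/\{e(K+2)\}$ for $k\le K$.

Let $t(x,k)=\E(\theta\mid X=x,N=k)$. Its derivative in $x$ is $k\Var(\theta\mid x,k)\le ks^2$. Therefore
\[
\E\{(t-a_N)^2;N\ge1\}\le s^4\,\E(N+s^2N^2)=o(1/n).
\]
The rule $a_N$ is linear, so $r\le r^B+o(1/n)$. Since $(\hth-t)^2\ge\frac12(\hth-a_N)^2-(t-a_N)^2$, we get
\[
n(R_n-r)\ge\tfrac12\E T-o(1),\qquad T=\sum_{i:\,N_i\ge1}(\hth_i-a_{N_i})^2 .
\]
With probability tending to one, we have $m_k\ge cn/K$, $S_k\ge cn/K^2$ and $|\overline X_k|\le2s$ for all $1\le k\le K+1$, and also
\[
Y:=\sum_{k=1}^Km_k(\overline X_k-a_k)^2\ge H_K/2 .
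\]
The first three statements are binomial, chi-square and normal tail bounds. The last is Chebyshev's inequality: given counts with all these $m_k\ge1$, the terms are independent, with means at least $1/k$ and variances at most $C/k^2$. We work on this event, which does not depend on the estimator.

Suppose that no count $k\le K$ shares a bin with $k+1$. Then the estimates at each count $k\le K$ average to $\overline X_k$, and $T\ge Y$. Otherwise $\hth_i=u+qX_i$ at some pair of counts $k,k+1$ with $k\le K$, and
\[
T\ge q^2S_k+\sum_{j=k}^{k+1}m_j(u+q\overline X_j-a_j)^2 .
\]
If $|q|\ge1/\{8e(K+2)\}$, the first term is at least $cn/K^4$. If not, then $|q(\overline X_k-\overline X_{k+1})|\le(a_k-a_{k+1})/2$, and the sum is at least $cns^2/K^3$. Both bounds grow like a power of $n$. In every case $T\ge H_K/2\ge c\log n$.
\end{proof}

The upper bound in Theorem~\ref{thm:poi} needs two lemmas about a single window. Call a count $k$ \emph{frequent} if $p_k\ge n^{-4}$.

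\begin{lemma}[Approximation within a window]\label{lem:approx}
For all large $n$, every $P\in\cP$ and every window $W$, some $h\in\cH$ has the following property. At each frequent $k\in W$, the risk of $X-h_k(X)$ given $N=k$ is at most $(1-b_k)/k+1/n$.
\end{lemma}

\begin{proof}
If $\tau_k^2>n$, then by \eqref{excess} the zero rule has excess risk $k^{-2}/(\tau_k^2+1/k)\le1/n$. Let $k_1$ and $k_2$ be the smallest and largest frequent counts in $W$ with $\tau_k^2\le n$; if there are none, take $h=0$. It remains to treat the frequent counts in $I=[k_1,k_2]$.

Choose a rational $a$ with $|a-a_{k_1}|\le1$. For $\Rea z>0$ define the analytic functions
\begin{equation}\label{F}
F_j(z)=\frac{k_0^{\,k_0-z}}{k_0!}\,\E\{(\theta-a)^je^{-\lambda}\lambda^z\},\qquad j=0,1,2 .
\end{equation}
At integers $k\ge k_0$,
\[
F_j(k)=s_k\,p_k\,\E\{(\theta-a)^j\mid N=k\},\qquad s_k=\prod_{l=1}^{k-k_0}(1+l/k_0).
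\]
Thus $a_k$ and $b_k$ are given by \eqref{rule} with $F_j$ in place of $Q_j$. For $k\le k_0+2w-2$ we have $1\le s_k\le e^{2w^2/k_0}\le n^2$, and hence $F_0(k)\le n^2$.

We first bound the $F_j$ on a strip. The law of $(\theta,\lambda)$ given $N=k_2$ has density $(\lambda/k_0)^{k_2-k_1}F_0(k_1)/F_0(k_2)$ with respect to its law given $N=k_1$. The second moment of this density is
\[
F_0(2k_2-k_1)F_0(k_1)/F_0(k_2)^2\le n^{12}.
\]
By Cauchy--Schwarz, $(a_{k_2}-a_{k_1})^2\le n^{12}\tau_{k_1}^2\le n^{13}$. Hence $F_0$ and $F_2$ are at most $n^{16}$ at both $k_1$ and $k_2$. H\"older's inequality extends this bound to the real interval between them. Since $|\lambda^z|=\lambda^{\Rea z}$, another use of Cauchy--Schwarz gives
\[
|F_j(z)|\le n^{16}\qquad\text{for }k_1\le\Rea z\le k_2,\quad j=0,1,2 .
\]

Take a piece of $I$ at distances $[2^l,2^{l+1})$ from the nearer endpoint. It lies within $2^{l-1}$ of its own midpoint, and the disc of radius $2^l$ about that midpoint lies in the strip. By Cauchy's estimates, the Taylor polynomial of degree $\lceil100L\rceil$ approximates $F_j$ on the piece to within $n^{16}2^{-100L}\le n^{-53}$. At the endpoints use constants. Round the coefficients to rationals, keeping the errors below $\eta=n^{-50}$, and add $3\eta$ for $j=0,2$. Call the results $Q_j$.

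Then $|Q_j-F_j|\le4\eta$ and $Q_0\ge F_0$ on $I$. The matrix $(F_{j+l}(k))_{j,l=0,1}$ is positive semidefinite, so $(Q_{j+l}(k))_{j,l=0,1}$ is positive definite. The $Q_j$ therefore define a rule in $\cH$.

At a frequent $k\in I$, the two denominators in \eqref{rule} are at least $n^{-4}$ and $n^{-8}$, both for $Q$ and for $F$. As $k\le2n$, it follows that $|\alpha_k-a_k|+|\beta_k-b_k|\le Cn^{25}\eta$. Also $\tau_k^2\le F_2(k)/F_0(k)\le n^{20}$. By \eqref{excess} the excess risk is $O(n^{-30})$.
\end{proof}

\begin{lemma}[Estimation within a window]\label{lem:star}
Condition on all $(\theta_i,N_i)$, and let $\ell(h)=\sum_{i:N_i\in W}(X_i-h_{N_i}(X_i)-\theta_i)^2$. There is an absolute constant $C$ such that, for every $h\in\cH$,
\[
\E\ell(\hh)\le\E\ell(h)+CL(\log k_0)^4/k_0 .
\]
\end{lemma}

\begin{proof}
The first step follows the analysis of the star algorithm by Liang, Rakhlin and Sridharan (2015); see Bellec (2018) for related bounds on finite families of affine estimators.

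Write $\|h\|^2=\sum_{i:N_i\in W}h_{N_i}(X_i)^2$, $\eta=1/k_0$ and $\Gamma=U(h)-U(\hh)$. The function $U$ is $\|\cdot\|^2$ plus a linear term. Since $\hh$ minimizes it on a segment containing $h'$,
\[
\|h'-\hh\|^2\le U(h')-U(\hh)\le\Gamma+\eta .
\]
Comparison with the segment $[h',h]$ gives
\[
U(\hh)-\eta\le U\{(h+h')/2\}\le U(h)+\eta/2-\|h-h'\|^2/4 .
\]
By the triangle inequality, $g=\hh-h$ satisfies $\|g\|^2\le9(\Gamma+2\eta)$. Let $d_k\in[-1,1]$ be the slope of $g_k$, and put $\varepsilon_i=X_i-\theta_i$. Expanding the losses gives
\begin{equation}\label{offset}
\ell(\hh)-\ell(h)\le2\eta+2\sum_{i:N_i\in W}\{\varepsilon_ig_{N_i}(X_i)-d_{N_i}/N_i\}-\|g\|^2/9 .
\end{equation}

Fix a count $k$ that occurs. Let $\varepsilon$ and $u$ be the vectors of the $\varepsilon_i$ and the $g_k(\theta_i)$ over its cells, and write $d=d_k$ and $v=m_k/k$. Its contribution to \eqref{offset} is
\[
2(1-d/9)\langle\varepsilon,u\rangle+(2-d/9)\,d\,(|\varepsilon|^2-v)-(|u|^2+d^2v)/9 .
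\]
The vector $u$ lies in the span of the constant vector and the vector of means. Let $e_1,e_2$ be an orthonormal basis of this fixed space, with $e_2=0$ if it has dimension one. Define
\begin{align*}
\zeta_k&=\sqrt{k_0}\,\big(\langle\varepsilon,e_1\rangle,\ \langle\varepsilon,e_2\rangle,\ (|\varepsilon|^2-v)/\sqrt v\,\big),\\
y_k&=\big(2(1-d/9)\langle u,e_1\rangle,\ 2(1-d/9)\langle u,e_2\rangle,\ (2-d/9)\,d\sqrt v\,\big),
\end{align*}
and put $\zeta_k=y_k=0$ at counts that do not occur. The $\zeta_k$ are independent and centered. Each nonzero coordinate is $\sqrt{k_0/k}\le1$ times a standard normal or a variable $(\chi^2_m-m)/\sqrt m$. Hence $\E|\zeta|^2\le4w$ and $\E\max_k|\zeta_k|^2\le C(\log w)^2$. Since $|y_k|^2\le5(|u|^2+d^2v)$, \eqref{offset} yields
\begin{equation}\label{dir}
\ell(\hh)-\ell(h)\le2\eta+\frac{\langle\zeta,y\rangle}{\sqrt{k_0}}-\frac{|y|^2}{45}
\le\frac1{k_0}\Big(2+12\sup_{x\in\mathcal D}\langle\zeta,x\rangle^2\Big).
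\end{equation}
Here $\mathcal D\subset\R^{3w}$ is the nonrandom set of all directions $y/|y|$ that arise from $g=th'+(1-t)h''-h$ with $h',h''\in\cH$ and $t\in[0,1]$.

We now cover $\mathcal D$. There are at most $w^4$ choices for the intervals of $h'$ and $h''$. Fix one, and take as variables the parameters of $h'$ and $h''$, the weight $t$ and the scale $1/|y|$. There are $q=O(L\log w)$ variables. Each $Q_j(k)$ is linear in them. Each coordinate of $y/|y|$ is therefore a rational function of bounded degree, whose denominator is positive on the admissible parameters.

Compare every coordinate with the $2w+1$ multiples of $1/w$ in $[-1,1]$. The outcomes are the signs of $O(w^2)$ polynomials of bounded degree, so by (B) at most $(Cw^2)^q$ patterns occur. Two directions with the same pattern are within $\sqrt{3/w}$ of each other. Thus $\mathcal D$ has a $\sqrt{3/w}$-net $\mathcal D_0\subset\mathcal D$ with $\log|\mathcal D_0|\le CL(\log w)^2$.

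Symmetrize the $\zeta_k$ with independent random signs. Given $\zeta$, the signed sum $\sum_k\pm\langle\zeta_k,x_k\rangle$ is sub-Gaussian with variance proxy at most $\max_k|\zeta_k|^2$, for every unit vector $x$. It follows that
\[
\E\sup_{\mathcal D}\langle\zeta,x\rangle^2\le2\E\max_{\mathcal D_0}\langle\zeta,x\rangle^2+\frac6w\E|\zeta|^2
\le C\log(2|\mathcal D_0|)\,\E\max_k|\zeta_k|^2+24\le CL(\log w)^4 .
\]
Substitute this into \eqref{dir} and use $w\le k_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poi}}]
\emph{Upper bound.} We bound $n(R_n-r)$. By the proof of Theorem~\ref{thm:arb}, the counts below $K_*$ contribute at most $3H_{K_*}=3\log L+24\log\log L+O(1)$. The counts beyond the last window exceed $n$ and contribute at most $1$.

In a window, the probability that some cell has an infrequent count is at most $wn^{-3}$. On that event apply Lemma~\ref{lem:star} with $h=0$, for which $\E\ell(h)\le n$. Otherwise apply it with the rule of Lemma~\ref{lem:approx}. The window contributes at most
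\[
\sum_{k\in W}p_k+wn^{-2}+CL(\log k_0)^4/k_0 .
\]
The first two terms sum to $O(1)$ over all windows. Spread the third evenly over the $w$ counts of its window. Its total is at most
\[
C\sqrt L\sum_{k\ge K_*}k^{-3/2}(\log k)^4\le C\sqrt{L/K_*}\,(\log K_*)^4=O(1).
\]

\emph{Lower bound.} Put $K=\lfloor L/\log L\rfloor$, $J=200K$ and $\delta=n^{-1/(20K)}$. Then $\delta\to0$ and $4^Je^{J\delta}=n^{o(1)}$. We show that a family as in Lemma~\ref{lem:vt} lies within $n^{-9}$ of $\cP$ in total variation.

\emph{Step 1: isolating one count.} For $1\le k\le K$ write $\{\log(1+y)\}^k=\sum_jc_{kj}y^j$. Cauchy's estimate on $|y|=1/2$ gives $|c_{kj}|\le2^j$. Substituting $y=e^{\delta z}-1$ gives $z^k=\delta^{-k}\sum_jc_{kj}(e^{\delta z}-1)^j$ for $|z|\le1$. Truncate this series, and define real weights $w_{kl}$ by
\[
\delta^{-k}\sum_{j\le J}c_{kj}(e^{\delta z}-1)^j=\sum_{l=0}^Jw_{kl}\,e^{l\delta(z-1)} .
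\]
The function $e^{l\delta(z-1)}$ generates the probabilities $\Poi(\cdot\,;l\delta)$. The Taylor coefficients of $e^{\delta z}-1$ are nonnegative and sum to at most $2\delta$. Hence
\begin{align}
\sum_l|w_{kl}|&\le2\delta^{-K}4^Je^{J\delta}=n^{1/20+o(1)},\label{w1}\\
\sum_{j\ge0}\Big|\sum_lw_{kl}\Poi(j;l\delta)-1_{\{j=k\}}\Big|&\le\delta^{-K}\sum_{j>J}(4\delta)^j\le n^{1/20-10+o(1)} .\label{w2}
\end{align}

\emph{Step 2: the normal family.} Let $\nu$ be the equal mixture of the exponential law with mean $K$ and the uniform law on $\{0,\delta,\dots,J\delta\}$. Put $p_j=\int\Poi(j;\lambda)\,d\nu(\lambda)$, so that $p_k\ge c/K$ for $k\le K$. Let $\varphi_0$ be the $N(0,s^2)$ density, with $s^2=n^{-1/10}$. Let $B_k$ be the square of side $\rho=n^{-2/5}$ centered at $(1/(1+ks^2),0)$. Define $P_\vartheta$ as in Lemma~\ref{lem:vt}, with $\varphi_0$ as the prior at all other counts. For each $\kappa$, the hypotheses of the lemma hold when $n$ is large.

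The density $\varphi_k$ of $\theta$ given $N=k$ has mean $O(\rho)$ and variance $s^2+O(\rho)$. Uniformly in $k$ and $\vartheta$, therefore,
\begin{equation}\label{ratio}
\sup_{|\theta|\le1}|\varphi_k(\theta)/\varphi_0(\theta)-1|=O(\rho/s^4)=O(n^{-1/5}).
\end{equation}

\emph{Step 3: the Poisson family.} Let $\mu_k$ be the signed measure with mass $w_{kl}$ at $l\delta$. Consider the measure
\[
1_{\{|\theta|\le1\}}\Big[\varphi_0(\theta)\,\nu(d\lambda)+\sum_{k=1}^Kp_k\{\varphi_k(\theta)-\varphi_0(\theta)\}\,\mu_k(d\lambda)\Big]d\theta .
\]
Each atom of $\nu$ has mass $1/(2J+2)$, so this measure is nonnegative by \eqref{w1} and \eqref{ratio}. Apply the Poisson kernel to $\lambda$. By \eqref{w2} and the normal tail bound for $P_\vartheta(|\theta|>1)$, the resulting measure on $(\theta,N)$ is within $o(n^{-9})$ of $P_\vartheta$ in total variation norm. After normalization it is a population $P'_\vartheta\in\cP$ with $|\theta|\le1$ and $\|P'_\vartheta-P_\vartheta\|\le n^{-9}$.

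\emph{Step 4: comparing the regrets.} Under $P'_\vartheta$ we may assume that $|\hth_i|\le1$. Then
\[
R_n(\hth,P_\vartheta)\le R_n(\hth,P'_\vartheta)+4n\cdot n^{-9}+\E_{P_\vartheta}\{(1+|\theta|)^2;|\theta|>1\}=R_n(\hth,P'_\vartheta)+o(1/n).
\]
The oracle rule of $P_\vartheta$ has risk at most $5$ given any $(\theta,N)$ with $|\theta|\le1$. Using it under $P'_\vartheta$ shows that $r(P'_\vartheta)\le r(P_\vartheta)+5n^{-9}$. Lemma~\ref{lem:vt} now gives
\[
\sup_\vartheta\{R_n(\hth,P'_\vartheta)-r(P'_\vartheta)\}\ge\{(3-\kappa)H_K-o(1)\}/n .
\]
Since $H_K\sim\log\log n$ and $\kappa$ is arbitrary, the theorem follows.
\end{proof}

From now on $|\theta|\le M$, and constants may depend on $M$. For $K=1,2,4,\dots$, the \emph{block law} of $P$ is the law of the observation that equals $(N,X)$ if $K\le N<2K$ and equals a dummy symbol otherwise. Passing from Hellinger error to regret is an idea of Jiang and Zhang (2009). We need a version that introduces no factor of $\log n$ when $q$ is fixed.

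\begin{lemma}[Regret within a block]\label{lem:block}
Let $n\epsilon^2\ge1$, and suppose that the block laws of a class are covered by $e^{Cn\epsilon^2}$ Hellinger balls of radius $C\epsilon$. Then for each integer $q\ge2$ there is an estimator for which the counts in $[K,2K)$ contribute at most $C'q^3K^{-1}\epsilon^{2-2/q}$ to $R_n-r^B$, uniformly over the class. The constant $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Let $f_k$ be the density of $Z=\sqrt kX$ given $N=k$, and put $g_k=f_k'/f_k$. The Bayes rule is $X+g_k(Z)/\sqrt k$. Put $u(k,z)=\sqrt{p_kf_k(z)}$. Norms below are $L^2$ norms over $k$ in the block and $z\in\R$, and derivatives are taken in $z$.

Let $\xi=\sqrt k(X-\theta)$, and let $\xi'$ be an independent standard normal variable. Differentiating the normal density gives $f_k^{(j)}/f_k=\E\{(-\xi+\mathrm i\xi')^j\mid Z\}$. For $j\le q$ this has modulus at most $A^j$, where $A^{2q}=\E(|\xi+\mathrm i\xi'|^{2q}\mid Z)$ and $\E A^{2q}=2^qq!$. The function
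\[
t\mapsto\Big(1+\sum_{j=1}^q\frac{f_k^{(j)}(z)}{f_k(z)}\frac{t^j}{j!}\Big)^{1/2}
\]
is thus analytic and bounded by $2$ on $|t|\le1/(2A)$. Cauchy's estimate gives $|u^{(q)}|\le2\,q!\,(2A)^qu$, and so
\begin{equation}\label{sob}
\|u^{(q)}\|^2\le4\cdot8^q(q!)^3 .
\end{equation}

For cell $i$, apply (C) to the other $n-1$ cells. The estimate is a block law, with functions $\tilde u$ and $\tilde g$, and $\E\|u-\tilde u\|^2\le C\epsilon^2$. (At a count of estimated probability zero put $\tilde g=0$.) Let $[x]_T$ denote $x$ truncated to $[-T,T]$, where $T=\sqrt{2q}\,\epsilon^{-1/q}$. When $N_i=k$, use $\hth_i=X_i+[\tilde g_k(Z_i)]_T/\sqrt k$. The block then contributes at most $K^{-1}\E\|u(g-[\tilde g]_T)\|^2$.

Since $u[g]_T=[2u']_{Tu}$, and likewise for $\tilde u$, we have pointwise
\[
u\,\big|g-[\tilde g]_T\big|\le u\,\big|g-[g]_T\big|+2|u'-\tilde u'|+2T|u-\tilde u| .
\]
As $|g|\le A$, the first term has squared norm at most $(2q)^qT^{2-2q}=2q\,\epsilon^{2-2/q}$. The last has expected squared norm at most $Cq\,\epsilon^{2-2/q}$. For the middle term, Plancherel's identity, H\"older's inequality and \eqref{sob} give
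\[
\|u'-\tilde u'\|^2\le\|u-\tilde u\|^{2-2/q}\,\|u^{(q)}-\tilde u^{(q)}\|^{2/q}\le Cq^3\|u-\tilde u\|^{2-2/q}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bayes}}]
\emph{Lower bound for $\cA$.} Let $A$ be a large constant and $J=\lfloor M\sqrt K/A\rfloor-1$. Choose an integer $K\asymp n^{2/3}$ with $KJ\ge n$. Draw the label $(N,j)$ uniformly from $\{K,\dots,2K-1\}\times\{1,\dots,J\}$, and put $\theta=(Aj+\omega_{Nj})/\sqrt K$. The signs $\omega_{kj}=\pm1$ index the population.

Given $N$, the support points are at least $(A-2)/\sqrt K$ apart. Choosing the one nearest to $X$ shows that
\[
r^B\le4K^{-1}\E\{\xi^2;|\xi|\ge(A-2)/2\},\qquad\xi\sim N(0,1).
\]
Now draw the signs independently and uniformly, and reveal all labels to the estimator. With probability at least $1/e$, no other cell has the label of cell $i$. Its sign must then be estimated from one normal observation with signal-to-noise ratio at most $2$. So the average risk of any estimator is at least $c/K$, with $c$ independent of $A$. For $A$ large, the regret is at least $c/(2K)$ for some choice of signs.

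\emph{Upper bound for $\cA$.} Take $q=10$, and for dyadic $K\le n^{2/3}$ put $\epsilon=(K^{3/2}/n)^{5/11}\le1$. The part of $u$ outside $|z|\le z_0=M\sqrt{2K}+2\sqrt{\log(2/\epsilon)}$ has norm at most $\epsilon$. Cover this range by intervals of length $\epsilon^{1/10}$, and project $u$ on the piecewise polynomials of degree $9$. By \eqref{sob} and Taylor's formula the error is at most $C\epsilon$.

The projection lies in the unit ball of a space of dimension at most $CKz_0\epsilon^{-1/10}$. One more coordinate accounts for the dummy symbol. A volume bound shows that the logarithm of the covering number at radius $C\epsilon$ is at most
\[
CKz_0\epsilon^{-1/10}\log(3/\epsilon)\le CK^{3/2}\epsilon^{-1/5}=Cn\epsilon^2 .
\]
By Lemma~\ref{lem:block} the block contributes at most $CK^{-1}\epsilon^{9/5}=CK^{5/22}n^{-9/11}$. The sum over dyadic $K\le n^{2/3}$ is $O(n^{-2/3})$. All remaining counts exceed $n^{2/3}$, and using $X_i$ there costs at most $n^{-2/3}$.

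\emph{Upper bound for $\cP$.} We claim that for dyadic $K\le n$ the block laws are covered by $e^{CKL^2}$ Hellinger balls of radius $C/n$.

Suppose first that $K\ge L$. Cut the block into $O(\sqrt{K/L})$ windows of at most $w=\lfloor\sqrt{KL}\rfloor$ counts. In a window starting at $k_0$, the density of $(N,X)$ is $\sqrt{k/(2\pi)}\,F(k,x)/s_k$. Here $s_k\ge1$ is as in Lemma~\ref{lem:approx}, and
\[
F(z,x)=\frac{k_0^{\,k_0-z}}{k_0!}\,\E\{e^{-\lambda}\lambda^ze^{-z(x-\theta)^2/2}\}.
\]
For $t>0$, the bounds $e^{-\lambda}\lambda^t\le(t/e)^t$ and $k_0!\ge(k_0/e)^{k_0}$ show that $F_0$ of \eqref{F} satisfies $F_0(t)\le e^{(t-k_0)^2/k_0}$. For complex $z$ and $x$ with $\Rea z>0$, completing the square gives
\[
\Rea\{z(x-\theta)^2\}\ge-|z|^2(\operatorname{Im}x)^2/\Rea z .
\]
Let $x_0$ be real, and consider the polydisc $|z-k_0-w/2|\le w$, $|x-x_0|\le\sqrt{L/K}$. There $\Rea z\ge k_0/2$ and $|z|\le5k_0/2$, so $|F|\le n^{9/4}n^{25/2}\le n^{15}$.

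On the polydisc with half these radii, a Taylor polynomial of degree $O(L)$ in each variable approximates $F$ to within $n^{-6}$. After scaling the radii to one, its $O(L^2)$ coefficients are bounded by $n^{15}$. Rounding them to multiples of $n^{-6}$ keeps the error below $n^{-5}$.

The range $|x|\le M+3\sqrt{L/K}$ omits probability $O(n^{-4})$, and it is covered by $O(\sqrt{K/L})$ intervals of length $\sqrt{L/K}$. So $O(KL)$ coefficients, each with $n^{O(1)}$ possible values, determine the block law to within $O(n^{-2})$ in total variation. If $K<L$, treat each count separately with $z=k_0=k$ and expand in $x$ alone. Each count then needs $O(1)$ intervals and $O(L)$ coefficients, which again makes $O(KL)$ in all. This proves the claim.

Apply Lemma~\ref{lem:block} with $\epsilon^2=KL^2/n$ and $q=\lceil L\rceil$, so that $\epsilon^{-2/q}\le e$. Each of the $O(L)$ blocks contributes at most $CL^5/n$. The remaining counts exceed $n$, and using $X_i$ there costs at most $1/n$.
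\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems} 20.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics} 46, 30--59.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 65, 181--237.

Brown, L. D. (2008). In-season prediction of batting averages: a field test of empirical Bayes and Bayes methodologies. \emph{Annals of Applied Statistics} 2, 113--152.

Chen, J. (2026). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

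Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures, with applications to sampling and to observational studies. \emph{Electronic Journal of Statistics} 16.

Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint.

Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. \emph{Advances in Neural Information Processing Systems} 32.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37, 1647--1684.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1, 38--53.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

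Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good--Turing good. \emph{Advances in Neural Information Processing Systems} 28.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 316, 573--577.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{Journal of the Royal Statistical Society B} 87, 1--32.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.

Weinstein, A., Ma, Z., Brown, L. D. and Zhang, C.-H. (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. \emph{Journal of the American Statistical Association} 113, 698--710. arXiv:1503.08503.

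Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\endgroup
\end{document}
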